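# When Do Gaussian Mean Field Trajectories Force Quadratic Costs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse methods for Linear-Quadratic-Gaussian (LQG) Mean Field Games (MFGs) assume that the costs are quadratic. We ask whether population trajectories can justify this assumption. We consider fully actuated linear dynamics with nondegenerate additive noise, smooth time-independent costs in which a convex control term is added to a state term, and classical equilibria with Lipschitz feedback.

Gaussian equilibria do not force quadratic costs. Every norm, smoothed by a suitable Gaussian kernel, is the control cost of an explicitly solvable game with Gaussian equilibria. The gain solves a cubic equation instead of a Riccati equation and does not depend on the norm. We then classify the solutions of the Hamilton–Jacobi–Bellman equation whose feedback is linear with invertible gain. Under a rank condition, the control cost is a direct sum of a quadratic form and convex self-similar profiles of the heat equation, and we determine all such profiles.

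Finally, suppose that an LQG game has an invertible initial gain and satisfies the rank condition. We prove that any game in our class with the same mean-covariance trajectories, from all Gaussian initializations, is itself quadratic.

## 1 Introduction

Mean Field Games, introduced in [2, 3], describe equilibria of large populations through the control problem of one agent. When the dynamics are linear and the costs are quadratic, a Gaussian population stays Gaussian and the equilibrium is summarized by its mean and covariance.

Lambrecht and Laurière [1] reverse this description. From mean-covariance trajectories they recover the control and, under rank conditions, consistent cost matrices. Their observer knows that the costs are quadratic. However, costs are the part of the model that cannot be inspected, and it is natural to ask whether the observed population supports this assumption.

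Quadratic costs are also postulated in inverse LQ control [4, 5, 6], including the recent works [7, 8]. General MFG costs have been identified from measurements of the value function [9], which are unavailable here.

The closest results on non-quadratic criteria concern consumption problems with a scalar state. There, linear rules are tied to hyperbolic absolute risk aversion [10], and exponential utility gives affine rules under additive risk [11]. Cox, Hobson and Obłój [12] show that noise imposes a consistency equation on observed choices, whereas infinitely many utilities explain a deterministic consumption pattern. In discrete time, [13] constructs non-quadratic regulators with a quadratic cost-to-go and nonlinear feedback. We know of no earlier classification of the convex costs that give linear finite-horizon feedback under additive noise.

We consider three questions: (i) whether a non-quadratic game can have Gaussian equilibria, (ii) which costs allow this, and (iii) whether a non-quadratic game can imitate an LQG game. Within the class of games and equilibria defined in Section 2, we obtain the following answers.

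1. We find two families of non-quadratic control costs and, for $A=0$, solve associated games explicitly (Theorems 1 and 2).
2. We classify the linear feedbacks with invertible gain (Theorem 3). Under the rank condition of [1], our two families are the only non-quadratic building blocks.
3. For an LQG game with invertible initial gain that satisfies this rank condition, we determine all games with the same mean-covariance trajectories from every Gaussian initialization (Theorem 4). They are quadratic, up to terms depending only on the population mean. The competing game is not assumed to have Gaussian equilibria.

The one-dimensional members of our families are known special functions. For the first, the marginal cost along the optimal path is, up to an affine map and a time change, the $\Phi$-martingale studied and characterized in [14]. The second is the confluent hypergeometric potential used in online learning [15]. Our description of the second family uses Widder's theorem, which has also been used to represent preferences in [16].

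Section 2 sets up the problem, and Section 3 constructs the non-quadratic games. Section 4 proves the classification and identifiability results. Section 5 tests their assumptions on examples, and Section 6 concludes.

## 2 Background and problem setting

**Notation.** We write $M^\dagger$ for the transpose of $M$, and $\mathbb S^n_+$, $\mathbb S^n_{++}$ for the symmetric positive semidefinite and positive definite matrices. Smooth means $C^\infty$. The symbols $\nabla$ and $D$ denote space derivatives. We set
$$\Delta_\nu h=\operatorname{tr}(\nu D^2h),\qquad \theta h(y)=y\cdot\nabla h(y).$$
We often use Euler's relation: a smooth solution of $\theta h=dh$ on a vector space is a homogeneous polynomial of degree $d$ if $d\in\mathbb N=\{0,1,\dots\}$, and is zero otherwise. The symbol $\simeq$ means equality up to a term independent of the space variable.

### 2.1 Dynamics and equilibrium

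As in [1], the control matrix $B$ is invertible, so we take $y=-B\alpha$ as the control. The state follows
$$dX_t=(AX_t-y_t)\,dt+\sigma\,dW_t,\qquad X_0\sim\mathcal N(\bar x_0,\Sigma_0),\quad \Sigma_0\in\mathbb S^n_{++}.\tag{1}$$
We assume throughout that $\nu=\frac12\sigma\sigma^\dagger\in\mathbb S^n_{++}$. Controls are progressively measurable and satisfy $\mathbb E\int_0^T|y_t|^q\,dt<\infty$ for every $q\ge1$.

**Definition 1.** A **control cost** is a smooth function $L$ with $\nabla L(0)=0$ and $D^2L\succ0$ everywhere. A **separable game** is a triple $(L,f,g)$, where $L$ is a control cost on $\mathbb R^n$, and $f,g:\mathbb R^n\times\mathbb R^n\to\mathbb R$ are smooth and bounded below by polynomials. Given a mean path $\bar x$, an agent minimizes
$$\mathbb E\Big[\int_0^T\big(L(y_t)+f(X_t,\bar x_t)\big)\,dt+g(X_T,\bar x_T)\,\Big|\,X_0\Big].\tag{2}$$

**Definition 2.** A smooth path $\bar x$ is an **equilibrium** from $(\bar x_0,\Sigma_0)$ if the following hold.

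- The value function $u$ of (2) is finite and smooth on $[0,T]\times\mathbb R^n$.
- There is a smooth feedback $Y(t,x)$, with $DY$ bounded and all derivatives of polynomial growth, such that
$$\nabla L(Y)=\nabla u,\qquad \partial_tu+\Delta_\nu u+(Ax-Y)\cdot\nabla u+L(Y)+f(x,\bar x_t)=0.\tag{3}$$
- The solution of (1) with $y_t=Y(t,X_t)$ satisfies $\mathbb EX_t=\bar x_t$.

Since $\nabla L$ is injective, the path $\bar x$ determines $Y$. Differentiating (3) shows that $p=\nabla u$ satisfies
$$\partial_tp+\Delta_\nu p+Dp\,(Ax-Y)+A^\dagger p+\nabla_xf(x,\bar x_t)=0.\tag{4}$$

An **LQG game** $\gamma$ is given by $R\in\mathbb S^n_{++}$ and $Q,Q_T,\bar Q,\bar Q_T\in\mathbb S^n_+$, with
$$L=y^\dagger Ry,\qquad f(x,m)=x^\dagger Qx+x^\dagger\bar Qm,\qquad g(x,m)=x^\dagger Q_Tx+x^\dagger\bar Q_Tm.$$
We recall the following facts from [1, Sections 3 and 4.1]. The equilibrium is unique, with feedback $Y^\gamma=K_tx+\tilde r_t$. Setting $\mathcal A=R^{-1}A^\dagger R$,
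$$\begin{aligned}\dot K+KA+\mathcal AK-K^2+R^{-1}Q&=0,& K_T&=R^{-1}Q_T,\\ \dot{\tilde r}+(\mathcal A-K)\tilde r+\tfrac12R^{-1}\bar Q\bar x&=0,&\tilde r_T&=\tfrac12R^{-1}\bar Q_T\bar x_T.\end{aligned}\tag{5}$$
The pair $(\bar x,\tilde r)$ is linear in $\bar x_0$ and independent of $\Sigma_0$, and $\bar x_0\mapsto\bar x_T$ is invertible. The gain $K$ is called $\tilde P$ in [1]. The **trajectory mapping** is $\psi_\gamma:(\bar x_0,\Sigma_0)\mapsto(\bar x,\Sigma)$, where $\Sigma_t$ is the covariance of $X_t$.

### 2.2 Objectives

**Definition 3.** A separable game is **Gaussian** if, for every $\Sigma_0$, it has an equilibrium from $(0,\Sigma_0)$ in which every $X_t$ is a centered Gaussian vector. It **generates** $\psi_\gamma$ if, for every $(\bar x_0,\Sigma_0)$, it has an equilibrium with mean-covariance trajectory $\psi_\gamma(\bar x_0,\Sigma_0)$.

Our questions can now be stated precisely.

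- **(Q1)** *Does a Gaussian game have to be quadratic?*
- **(Q2)** *Which control costs and gains occur in Gaussian games?*
- **(Q3)** *Which separable games generate a given $\psi_\gamma$?*

**Definition 4.** A gain $K$ satisfies the **rank condition** on an interval $J$ if the ranges of $\dot K_t$, $t\in J$, span $\mathbb R^n$.

For LQG games and $J=[0,T]$, this is the condition $\gamma\in\hat\Gamma_2$ of [1].

## 3 Existence, uniqueness and non-injectivity

### 3.1 Soliton costs

**Definition 5.** Let $\beta\ne0$. A control cost $L$ is a **$(\nu,\beta)$-soliton** if $\Delta_\nu L+\beta(\theta L-L)$ is constant.

A soliton is never quadratic. In dimension one, the definition gives $L''(y)=c\,e^{-\beta y^2/(2\nu)}$. For the general case, define $\phi$ by
$$\phi''(z)=\int_0^\infty e^{rz-r^2/2}\,dr,\qquad\phi'(0)=0,\qquad\phi(0)=-\phi''(0).$$
Direct integration gives $\phi'''-z\phi''=1$. Hence
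$$\phi''-z\phi'+\phi=z,\qquad 0<\phi''(z)\le\sqrt{2\pi}\,e^{z^2/2}.\tag{6}$$

**Theorem 1.** *Let $\Xi=\nu/|\beta|$. Up to additive constants, the $(\nu,\beta)$-solitons are exactly the following functions.*

1. *If $\beta>0$,*
$$L(y)=\mathbb E\,h_C(y+\xi),\qquad \xi\sim\mathcal N(0,\Xi),$$
*where $h_C(y)=\max_{v\in C}v\cdot y$, the set $C$ is compact and convex with nonempty interior, and $\mathbb E\nabla h_C(\xi)=0$. In particular, $h_C$ can be any norm.*
2. *If $\beta<0$,*
$$L(y)=\int\phi\big(\omega\cdot\Xi^{-1/2}y\big)\,\mu(d\omega),$$
*where $\mu$ is a finite positive measure on the unit sphere whose support spans $\mathbb R^n$, and $\int\omega\,\mu(d\omega)=0$.*

*Proof.* After adding a constant and changing variables, we may assume that $\Xi=I$ and $\Delta L+\operatorname{sgn}(\beta)(\theta L-L)=0$.

*Case $\beta>0$.* The equation says that $U(s,y)=\sqrt s\,L(y/\sqrt s)$ solves $\partial_sU=\frac12\Delta U$ for $s>0$. By convexity, $U$ increases with $s$. It is positive because $L\ge L(0)=\Delta L(0)>0$. Thus $h=\lim_{s\downarrow0}U(s,\cdot)$ is finite, convex and positively homogeneous, so $h=h_C$ for a compact convex set $C$.

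For $|y|\ge1$ we have $L(y)/|y|=U(|y|^{-2},y/|y|)\le L(y/|y|)$. A convex function of linear growth is Lipschitz, so $\nabla U$ is bounded. Itô's formula gives $L(y)=\mathbb E\,U(s,y+\sqrt{1-s}\,\xi)$ for $0<s<1$. Letting $s\downarrow0$ gives the representation.

Conversely, $\mathbb E\,h_C(y+\sqrt s\,\xi)$ is a self-similar solution of the heat equation for every compact convex $C$. The function $\partial_a^2L$ is the Gaussian convolution of the nonnegative measure $\partial_a^2h_C$. This measure vanishes exactly when $C$ has zero width in direction $a$. Hence $D^2L\succ0$ exactly when $C$ has nonempty interior. Finally, $\nabla L(0)=\mathbb E\nabla h_C(\xi)$.

*Case $\beta<0$.* For a finite positive measure $\mu$, put $L_\mu(y)=\int\phi(\omega\cdot y)\,\mu(d\omega)$ and $\bar\omega=\int\omega\,\mu(d\omega)$. Then $\nabla L_\mu(0)=0$, and $D^2L_\mu\succ0$ exactly when the support of $\mu$ spans $\mathbb R^n$. By (6),
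$$\Delta L_\mu-(\theta-1)L_\mu=\bar\omega\cdot y.\tag{7}$$
This proves sufficiency.

Now let $L$ be a soliton. Then $U(s,y)=\sqrt{-s}\,L(y/\sqrt{-s})$ solves the heat equation for $s<0$, and so does $w=\Delta U>0$. By Widder's theorem (Theorem A.1),
$$w(s,y)=\int e^{\lambda\cdot y+s|\lambda|^2/2}\,\rho(d\lambda)$$
for a unique locally finite measure $\rho$. Since $w(c^2s,cy)=c^{-1}w(s,y)$, uniqueness gives $\rho(cS)=c\rho(S)$ for all $c>0$ and all Borel sets $S$. Therefore $\rho(\{0\})=0$, and $\rho=dr\,\mu(d\omega)$ in polar coordinates, with $\mu$ finite.

Taking $s=-1$ yields $\Delta L=\Delta L_\mu$. By (7), $(\theta-1)(L-L_\mu)=\bar\omega\cdot y$. The left side has zero gradient at the origin, so $\bar\omega=0$. Euler's relation makes $L-L_\mu$ linear. It vanishes because its gradient at $0$ does. ∎

### 3.2 Existence and uniqueness of the equilibrium

The next theorem answers (Q1) negatively.

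**Theorem 2.** *Let $A=0$, let $L$ be a $(\nu,\beta)$-soliton, let $\bar K\in\mathbb S^n_+$, and let $\kappa>0$ satisfy $1+\beta\kappa>0$. Consider the game with*
$$f=0,\qquad g(x,m)=\kappa^{-1}L(\kappa x+\bar Km).$$
*It has a unique equilibrium from every $(\bar x_0,\Sigma_0)$. The feedback is $Y(t,x)=k_t(x-z)$, where*
$$\dot k=k^2+\beta k^3,\qquad k_T=\kappa,\tag{8}$$
*and, with $\Phi_t=\exp(-\int_0^tk_s\,ds)$,*
$$z=-\Phi_T\bar K\big(\kappa I+(1-\Phi_T)\bar K\big)^{-1}\bar x_0.$$
*The population is Gaussian at all times, with $\bar x_t=z+\Phi_t(\bar x_0-z)$ and $\dot\Sigma=-2k\Sigma+2\nu$.*

*Proof.* The right side of (8) is positive on $(0,\kappa]$ and vanishes at $0$. Hence $k$ exists on $[0,T]$, with $0<k\le\kappa$ and $\dot k>0$.

Add a constant to $L$ so that $\Delta_\nu L+\beta(\theta L-L)=0$. Fix a mean path and set $z=-\bar K\bar x_T/\kappa$. Consider
$$u(t,x)=k_t^{-1}L(Y),\qquad Y=k_t(x-z).$$
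Then $u(T,\cdot)=g(\cdot,\bar x_T)$ and $\nabla u=\nabla L(Y)$. The left side of the second equation in (3) is
$$\big(\dot k/k^2-1\big)(\theta L-L)(Y)+k\,\Delta_\nu L(Y)=0.$$

We verify that $u$ is the value function. Start from $X_s=x$ and use $y_t=Y(t,X_t)$. By (8),
$$dy_t=\beta k_t^2y_t\,dt+k_t\sigma\,dW_t.$$
We claim that $\sup_t\big(|L(y_t)|+|\nabla L(y_t)|\big)$ has a finite moment of some order $q>1$.

For $\beta>0$, this holds because $L$ is Lipschitz. For $\beta<0$, the Gaussian process $\eta_t=\Xi^{-1/2}y_t$ has covariance
$$\Big(1-e^{2\beta\int_s^tk_r^2\,dr}\Big)I,$$
which is at most $vI$ for some $v<1$. By Theorem 1 and (6), $|L|+|\nabla L|\le c(1+|\eta|^2)e^{|\eta|^2/2}$. The claim follows from Theorem A.2.

By (3) and (4), the processes $u(t,X_t)+\int_s^tL(y_r)\,dr$ and $p_t=\nabla L(y_t)$ are local martingales. The claim makes them martingales. In particular, the cost of $y$ is $u(s,x)$.

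For any other control $y'$, we have $X'_T-X_T=-\int_s^T(y'_t-y_t)\,dt$. By convexity of $L$ and $g(\cdot,\bar x_T)$, the excess cost of $y'$ is at least
$$\mathbb E\int_s^T(p_t-p_T)\cdot(y'_t-y_t)\,dt=0.$$
Hölder's inequality justifies the integrability. Thus $u$ is the value function.

The closed-loop mean is $z+\Phi_t(\bar x_0-z)$. The equilibrium condition therefore reduces to
$$\big(I+\kappa^{-1}(1-\Phi_T)\bar K\big)\bar x_T=\Phi_T\bar x_0,$$
which has exactly one solution. The other statements follow because the closed-loop drift is affine. ∎

**Corollary 1.** *In Theorem 2, the controls and the law of the state process depend on $L$ only through $\beta$. For fixed $\beta>0$, $\kappa$ and $\bar K$, all norms give the same equilibria.*

For $n\ge2$, the inverse problem for these games therefore has an infinite-dimensional set of solutions, even if individual paths are observed.

## 4 Main results

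### 4.1 High-level description

We first show that a Gaussian game has a linear feedback $K_tx$ for centered populations. By (3), the field $\nabla L(K_tx)$ must then be a gradient. This splits the space into a part on which $L$ is quadratic and blocks on which $K_t$ is a scalar $k(t)$.

On such a block, the state cost enters (3) as a function of $y/k$. The operator $\theta+k\partial_k$ removes it and leaves a family of equations for $L$ alone. If $k$ is not constant, these equations force $L$ to be a soliton.

For (Q3), only two moments of the population are known. They determine all time derivatives of the feedback at $t=0$. Because the costs do not depend on time, this is enough to apply the classification. The cubic term in (8) then excludes solitons, and a uniqueness argument recovers the terminal cost.

### 4.2 Classification of Gaussian games

**Lemma 1.** *In a Gaussian game, the feedback associated with the path $\bar x\equiv0$ is linear: $Y(t,x)=K_tx$.*

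*Proof.* The equilibria in Definition 3 have the same mean path, so they have the same drift $v=Ax-Y$. Let $s\le T$ be the largest time such that $Y(t,\cdot)$ is linear for all $t<s$. Then $\Sigma_s=F\Sigma_0F^\dagger+G$, with $F$ invertible and $G\in\mathbb S^n_+$. Thus $\Sigma_s^{-1}$ ranges over an open set as $\Sigma_0$ varies.

Choose finitely many initial covariances for which the differences of the matrices $\Sigma_s^{-1}$ span all symmetric matrices. By continuity, this remains true at times $t$ near $s$. For the Gaussian density $\varrho$ of $X_t$, the Fokker–Planck equation reads
$$\operatorname{div}v-v\cdot\Sigma_t^{-1}x=(\Delta_\nu\varrho-\partial_t\varrho)/\varrho.$$
The right side is a constant plus a quadratic form. Taking differences and evaluating at $0$, we find that $v\cdot Hx$ is a quadratic form for every symmetric $H$.

In particular, $v_ix_i$ is a quadratic form vanishing on $\{x_i=0\}$, so $v_i$ is linear. Hence $Y(t,\cdot)$ is linear for $t$ near $s$. This forces $s=T$ and proves the lemma. ∎

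We call $K$ the gain of the Gaussian game. More generally, we say that $L$ and a smooth gain $K$ are **compatible** on an interval $J$ if there are smooth functions $u(t,x)$ and $V(x)$ such that (3) holds on $J$, with $Y=K_tx$ and $V$ in place of $f$. In a Gaussian game, this holds with $V=f(\cdot,0)$.

Applying the same linear change of variables to $x$ and $y$ preserves the form of (1) and (3). In the rest of this subsection we therefore normalize
$$L(y)=\tfrac12|y|^2+O(|y|^3).\tag{9}$$

**Lemma 2.** *Suppose that $D^2L(y)K_t$ is symmetric for all $y$ and $t$. Then there is an orthogonal decomposition $\mathbb R^n=E_0\oplus\dots\oplus E_\ell$, with components $y^0,\dots,y^\ell$, such that*
$$L(y)=\tfrac12|y^0|^2+\sum_{j=1}^\ell L_j(y^j),\qquad K_t=K^0_t\oplus k_1(t)I\oplus\dots\oplus k_\ell(t)I,\tag{10}$$
*where $K^0_t$ is symmetric and $L_j=L|_{E_j}$. For $j\ge1$ and $0\ne a\in E_j$, the function $\partial_aL_j$ is not affine.*

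We allow $E_0=\{0\}$ or $\ell=0$. The spaces $E_1,\dots,E_\ell$ are nonzero.

*Proof.* Taking $y=0$ shows that $K_t$ is symmetric. Hence $K_t$ commutes with every $D^2L(y)$. By differentiation, $K_t$ can be moved between any two arguments of the symmetric trilinear form $\tau_y=D^3L(y)$. As in the usual proof that the center of a cubic form is commutative [17],
$$\tau_y(K_sK_ta,b,c)=\tau_y(a,K_sb,K_tc)=\tau_y(K_tK_sa,b,c).$$

Let $E_0$ be the space of vectors $a$ with $\tau_y(a,\cdot,\cdot)=0$ for all $y$, that is, with $\partial_aL$ affine. Each $K_t$ preserves $E_0$, and hence $E_0^\perp$. The commutators $[K_s,K_t]$ take values in $E_0$, so they vanish on $E_0^\perp$. Let $E_1,\dots,E_\ell$ be the joint eigenspaces of the $K_t$ in $E_0^\perp$.

The symmetric matrix $D^2L(y)$ is the identity on $E_0$ and commutes with every $K_t$. It therefore preserves each $E_j$. Integrating gives (10). ∎

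The next lemma treats a single non-quadratic block.

**Lemma 3.** *Let $L$ be a non-quadratic control cost satisfying (9), and put $\Lambda=\theta L-L$ and $\mathcal D=(Ay)\cdot\nabla$. Let $k$ be smooth, nonconstant and nowhere zero on $J$, and put $b=\dot k/k^2-1$. Suppose that, for a smooth $V$ and all $t\in J$,*
$$b\,\Lambda(y)+k\,\Delta_\nu L(y)+k^{-1}\mathcal DL(y)+V(y/k)\simeq0.\tag{11}$$
*Then $L$ is a $(\nu,\beta)$-soliton for some $\beta\ne0$. Moreover, $\mathcal DL=0$, $V$ is constant, and $\dot k=k^2+\beta k^3$ on $J$.*

*Proof.* We have $\Lambda=\frac12|y|^2+O(|y|^3)$. If $\Lambda=\frac12|y|^2$, Euler's relation would make $L-\frac12|y|^2$ linear, hence zero. Thus $\Lambda$ is not quadratic.

It follows that $\theta\Lambda$ and $\Lambda$ are linearly independent modulo constants. Indeed, the Taylor expansion at $0$ forces any nontrivial relation between them to be $\theta\Lambda=2\Lambda$.

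On a subinterval where $\dot k\ne0$, regard $b$ as a function of $k$. Apply $\theta+k\partial_k$ to (11). Since $(\theta+1)\Delta_\nu L=\Delta_\nu\Lambda$ and $\theta$ commutes with $\mathcal D$, we obtain
$$b\,\theta\Lambda+kb'(k)\,\Lambda+k\,\Delta_\nu\Lambda+k^{-1}\mathcal D\Lambda\simeq0.\tag{12}$$
Using two distinct values of $k$, which have the same sign, we can solve for $\Delta_\nu\Lambda$ and $\mathcal D\Lambda$. This gives constants $\beta,\beta_1,\delta,\delta_1$ such that
$$\Delta_\nu\Lambda+\beta\theta\Lambda+\beta_1\Lambda\simeq0,\qquad\mathcal D\Lambda+\delta\theta\Lambda+\delta_1\Lambda\simeq0.\tag{13}$$
Substituting into (12) and using independence, we find
$$b=\beta k+\delta/k,\qquad kb'=\beta_1k+\delta_1/k.$$
Hence $\beta_1=\beta$ and $\delta_1=-\delta$.

The second relation in (13) now reads $((A+\delta I)y)\cdot\nabla\Lambda=\delta\Lambda$. There is no additive constant, since both sides vanish at $0$. The quadratic terms show that $\Omega=A+\frac\delta2I$ is skew-symmetric. Integrating along the flow of $A+\delta I$ gives
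$$\Lambda(y)=e^{-s\delta}\Lambda\big(e^{s\delta/2}e^{s\Omega}y\big),\qquad s\in\mathbb R.$$
If $\delta\ne0$, letting $s\delta\to-\infty$ yields $\Lambda=\frac12|y|^2$, a contradiction. Thus $\delta=0$ and $(\theta-1)\mathcal DL=0$. The function $\mathcal DL$ is then linear and $O(|y|^2)$, so it vanishes.

The first relation in (13) says that $(\theta+1)(\Delta_\nu L+\beta\Lambda)$ is constant. By Euler's relation, $\Delta_\nu L+\beta\Lambda$ is constant. If $\beta=0$, every $\partial_a^2L$ would be a nonnegative $\Delta_\nu$-harmonic function. Liouville's theorem would then make $L$ quadratic. Hence $\beta\ne0$.

Equation (11) has become $(b-\beta k)\Lambda(y)+V(y/k)\simeq0$ on $J$. On the chosen subinterval, $b=\beta k$, so $V$ is constant. It follows that $b=\beta k$ on all of $J$. ∎

Write $A_{ij}:E_j\to E_i$ and $\nu_{ij}$ for the blocks of $A$ and $\nu$. We can now answer (Q2) for invertible gains.

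**Theorem 3.** *Let $L$ be a control cost satisfying (9), and let $K_t$ be smooth and invertible for $t\in J$. Then $L$ and $K$ are compatible on $J$ if and only if there is an orthogonal decomposition of the form (10), with $K^0$ symmetric, such that the following hold.*

- *(a) The matrix*
$$Q^0=(K^0)^2-\dot K^0-K^0A_{00}-A_{00}^\dagger K^0$$
*is constant, and $\dot K^0A_{0j}=0$ for all $j\ge1$.*
- *(b) For each $j\ge1$ for which $k_j$ is nonconstant, $L_j$ is a $(\nu_{jj},\beta_j)$-soliton invariant under the group $e^{sA_{jj}}$, and*
$$\dot k_j=k_j^2+\beta_jk_j^3,\qquad A_{ji}=0\quad\text{for all }i\ne j.$$

*If $K$ also satisfies the rank condition, then every $L_j$ with $j\ge1$ is a soliton, $A$ is block diagonal, and $V(x)=V(0)+\frac12x^0\cdot Q^0x^0$.*

*Proof.* Compatibility implies that $D^2u=D^2L(K_tx)K_t$ is symmetric. Since $K_t$ is invertible, Lemma 2 applies. In both directions we may therefore assume (10). For necessity, we use the decomposition constructed in that lemma.

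The equation $\nabla u=\nabla L(K_tx)$ is equivalent to
$$u(t,x)\simeq\tfrac12x^0\cdot K^0_tx^0+\sum_{j\ge1}k_j^{-1}L_j(k_jx^j).\tag{14}$$
Put $L_0=\frac12|\cdot|^2$. Substituting (14) into (3) gives
$$-\tfrac12x^0\cdot Q^0_tx^0+\sum_{j\ge1}\mathcal W_j(t,x^j)+\mathcal X(t,x)+V(x)\simeq0,\tag{15}$$
where, with the notation of Lemma 3 on each block,
$$\begin{aligned}\mathcal W_j&=\big(b_j\Lambda_j+k_j\Delta_{\nu_{jj}}L_j+k_j^{-1}\mathcal D_jL_j\big)(k_jx^j),\\ \mathcal X&=\sum_{\substack{0\le i,j\le\ell\\ i\ne j}}A_{ji}x^i\cdot\nabla L_j(K_tx^j).\end{aligned}$$
A function of $t$ can be absorbed into $u$. Hence compatibility is equivalent to (15) for some $V$.

*Sufficiency.* If $k_j$ is constant, then $\mathcal W_j$ does not depend on $t$. Otherwise, (b) gives $\mathcal W_j\simeq0$. Conditions (a) and (b) also make $Q^0$ and every term of $\mathcal X$ independent of $t$. Thus (15) defines a suitable $V$.

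*Necessity.* The cross term $\mathcal X$ vanishes on each $E_j$. Restricting (15) to $E_0$ shows that $Q^0$ is constant. Restricting it to $E_j$, $j\ge1$, gives (11). Lemma 3 then proves (b), except for the vanishing of $A_{ji}$.

Since $\mathcal X(t,0)=0$, it now follows from (15) that $\partial_t\mathcal X=0$. Fix $j\ge1$ and $i\ne j$. Differentiate this identity at $x\in E_j$ in a direction $a\in E_i$:
$$\dot k_j\,(A_{ji}a)\cdot D^2L_j(k_jx)\,x+(A_{ij}x)\cdot\dot K_ta=0.\tag{16}$$
Suppose that $\dot k_j\ne0$ at some time, and let $h=(A_{ji}a)\cdot\nabla L_j$. By (16), $\theta h$ is linear. Thus $\theta(h-\theta h)=0$, and $h$ is affine. Lemma 2 gives $A_{ji}a=0$, which completes (b).

The first term of (16) therefore vanishes whether or not $k_j$ is constant. Taking $i=0$ gives $\dot K^0A_{0j}=0$, which completes (a).

Under the rank condition, no $k_j$ is constant, and the symmetric matrices $\dot K^0_t$ have no common kernel. Hence all off-diagonal blocks of $A$ vanish. The formula for $V$ follows from (15). ∎

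**Corollary 2.** *Consider a Gaussian game whose gain is invertible on $[0,T]$ and satisfies the rank condition. Its control cost is a direct sum of a quadratic form and functions listed in Theorem 1. The functions $L$, $f(\cdot,0)$ and $g(\cdot,0)$ are all quadratic if any one of the following holds:*

1. *$A$ has no eigenvalue in $i\mathbb R$;*
2. *there is no direction along which $f(\cdot,0)$ is translation invariant;*
3. *$c^{-1}I\preceq D^2L\preceq cI$ for some $c>0$.*

*Proof.* Apply Lemma 1 and Theorem 3. A soliton block is $A$-invariant, $A$ is skew-symmetric on it, and $f(\cdot,0)$ is translation invariant along it. By Theorem 1, a soliton has either linear growth or an unbounded Hessian. Each of the three conditions therefore forces $\ell=0$. Equation (14) at time $T$ gives the form of $g(\cdot,0)$. ∎

### 4.3 Identifiability of the quadratic structure

We now answer (Q3). Only the first two moments of the competing game are prescribed.

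**Theorem 4.** *Let $\gamma$ be an LQG game whose gain satisfies the rank condition and is invertible at $t=0$. A separable game $(L,f,g)$ with the same dynamics generates $\psi_\gamma$ if and only if*
$$\begin{aligned}L(y)&=L(0)+y^\dagger R'y,\\ f(x,m)&=f(0,m)+x^\dagger\Theta Qx+x^\dagger\Theta\bar Qm,\\ g(x,m)&=g(0,m)+x^\dagger\Theta Q_Tx+x^\dagger\Theta\bar Q_Tm,\end{aligned}\tag{17}$$
*where $R'\in\mathbb S^n_{++}$, the matrix $\Theta=R'R^{-1}$ commutes with $A^\dagger$, and $\Theta Q$ and $\Theta Q_T$ are symmetric.*

*Proof.* Suppose first that (17) holds. The symmetric matrix $\Theta Q$ is positive semidefinite, because $R'^{-1}\Theta Q=R^{-1}Q$ has nonnegative eigenvalues. The same holds for $\Theta Q_T$. Also, $R'^{-1}A^\dagger R'=\mathcal A$. The best response to a mean path is thus given by the same equations (5) in both games, so their equilibria agree.

Conversely, suppose that $(L,f,g)$ generates $\psi_\gamma$. Fix $\bar x_0$. The mean path does not depend on $\Sigma_0$, so neither does the feedback $Y$. Put $Z=Y-Y^\gamma$. Call a smooth function **flat** if it vanishes at $t=0$ together with all its time derivatives.

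*Step 1: $Z$ is flat.* Compare the equations for the means, and for the diagonal entries of the covariances, in the two games. For the state $X$ of the competing game, this gives
$$\mathbb E\,Z_i(t,X_t)=0,\qquad\mathbb E\big[(X_t-\bar x_t)_i\,Z_i(t,X_t)\big]=0.\tag{18}$$
Let $N\ge0$, and assume that $\partial_t^lZ(0,\cdot)=0$ for $l<N$. Set $\eta(x)=\partial_t^NZ(0,\bar x_0+x)$. Divide (18) by $t^N$ and let $t\downarrow0$. Taylor's formula and the polynomial bounds on $Y$ allow dominated convergence. We obtain
$$\mathbb E\,\eta_i(\xi)=\mathbb E[\xi_i\eta_i(\xi)]=0$$
for every nondegenerate centered Gaussian vector $\xi$.

An even continuous function $\chi$ of polynomial growth that has zero mean under all these laws must vanish. Indeed, differentiating $\int\chi(x)e^{-x^\dagger Mx}\,dx=0$ at $M=I$ shows that all even moments of $\chi e^{-|x|^2}$ vanish. Its odd moments vanish by parity, and its Fourier transform is entire.

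The even parts of $\eta_i$ and $x_i\eta_i$ are therefore zero. Hence $\eta=0$, and $Z$ is flat by induction.

*Step 2: $L$ is quadratic.* Take $\bar x_0=0$, so that $\bar x=\tilde r=0$, and put $V=f(\cdot,0)$. By (5), $K$ is analytic in a neighborhood of $[0,T]$. It is invertible on some interval $J=[0,\varepsilon)$. By analyticity, it satisfies the rank condition on $J$. Define
$$\hat p(t,x)=\nabla L(K_tx),\qquad\mathcal E=\partial_t\hat p+\Delta_\nu\hat p+D\hat p\,(A-K_t)x+A^\dagger\hat p.$$
By Step 1, $\hat p-\nabla u$ is flat. By (4), so is $\mathcal E+\nabla V$. Thus $D\hat p-(D\hat p)^\dagger$ and $\partial_t\mathcal E$ are flat.

These last two expressions are polynomials in $x$, the derivatives of $K$, and the derivatives of $L$ at $K_tx$. Evaluate them at $x=K_t^{-1}y$, with $y$ fixed. The derivatives of $L$ are then constants, so both expressions are analytic in $t$. Being flat, they vanish on $J$.

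Consequently, $\hat p$ is a gradient and $\mathcal E+\nabla V=0$ on $J$. Integrating in $x$ shows that $L$ and $K$ are compatible on $J$.

If $L$ were not quadratic, Theorem 3 would provide a nonzero $A$-invariant subspace on which $K_t=k_tI$. Here $k$ is nonconstant and $\dot k=k^2+\beta k^3$ with $\beta\ne0$. Applying the first equation of (5) to a nonzero vector $a$ in this subspace gives
$$\beta k^3a+k(A+\mathcal A)a+R^{-1}Qa=0$$
for infinitely many values of $k$. This is impossible. Hence $L(y)=L(0)+y^\dagger R'y$ with $R'\in\mathbb S^n_{++}$.

*Step 3: the running cost.* Put $\mathcal A'=R'^{-1}A^\dagger R'$. The function
$$\mathcal E=2R'\big(\dot K+KA+\mathcal A'K-K^2\big)x$$
is independent of $t\in J$. Comparing with (5) gives $(\mathcal A'-\mathcal A)\dot K_t=0$. The rank condition yields $\mathcal A'=\mathcal A$, which means that $\Theta A^\dagger=A^\dagger\Theta$.

Now let $\bar x_0$ be arbitrary. Since $\nabla u=2R'Y$, equation (4) becomes
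$$\partial_tY+\Delta_\nu Y+DY\,(Ax-Y)+\mathcal AY+\tfrac12R'^{-1}\nabla_xf(x,\bar x_t)=0.\tag{19}$$
By (5), $Y^\gamma$ satisfies the same equation with the last term replaced by $R^{-1}(Qx+\frac12\bar Q\bar x_t)$. Subtracting at $t=0$ and using Step 1 gives
$$\nabla_xf(x,\bar x_0)=\Theta(2Qx+\bar Q\bar x_0).$$
This proves the formula for $f$ and the symmetry of $\Theta Q$.

*Step 4: the terminal cost.* Both $Y$ and $Y^\gamma$ now solve (19) on $[0,T]$. Their difference satisfies
$$\partial_tZ+\Delta_\nu Z+DZ\,(Ax-Y^\gamma)=(DY-\mathcal A)Z.$$
The matrix $DY-\mathcal A$ is bounded. Let $x\mapsto F_tx+c_t$ be the flow of the affine field $Ax-Y^\gamma$, and set
$$w(t,x)=(1+|x|^2)^{-N}Z(t,F_tx+c_t),\qquad a_t=F_t^{-1}\nu(F_t^{-1})^\dagger.$$
For $N$ large, $w\in C^1([0,T];H^2)$ and
$$|\partial_tw+\Delta_{a_t}w|\le c\,(|w|+|Dw|).$$
Since $w(0,\cdot)=0$, Lemma A.3 gives $Z\equiv0$. At time $T$ we obtain
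$$\nabla_xg(x,\bar x_T)=2R'Y^\gamma(T,x)=\Theta(2Q_Tx+\bar Q_T\bar x_T).$$
As $\bar x_0$ varies, $\bar x_T$ covers $\mathbb R^n$. This proves the formula for $g$ and the symmetry of $\Theta Q_T$. ∎

**Remark 1.** If the competing game is itself an LQG game, (17) reduces to the sufficient conditions for consistency in [1, Section 3.2]. Under the assumptions of Theorem 4, those conditions are therefore necessary. Enlarging the class to all separable games adds only functions of the mean and possibly non-symmetric interaction matrices $\Theta\bar Q$ and $\Theta\bar Q_T$.

## 5 Examples

The first three examples show that Theorem 4 fails without the rank condition, without the noise, or without invertibility. In each of them, $\bar Q=\bar Q_T=0$.

**Without the rank condition.** Let $n=1$, $A=0$ and $R=Q=Q_T=1$, so that $K\equiv1$. For any control cost $L$ with bounded $L''$, take
$$f(x)=xL'(x)-L(x)-\nu L''(x),\qquad g(x)=L(x).$$
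Then $u(t,x)=L(x)$ solves (3) with $Y=x$. It has at most quadratic growth, and Itô's formula shows that it is the value function. All these games generate $\psi_\gamma$.

**Without noise.** Let $n=1$, $\sigma=A=Q=0$ and $R=Q_T=1$. The gain $k_t=(1+T-t)^{-1}$ is invertible and satisfies the rank condition. For any control cost $L$, take $f=0$ and $g=L$. Jensen's inequality gives the value $L(k_tx)/k_t$ and the same optimal feedback $k_tx$.

**Without invertibility.** Let $n=3$, $R=I$, $Q=0$ and $Q_T=vv^\dagger$, where $v$ is cyclic for $A^\dagger$. Then $K_t=c_tv_tv_t^\dagger$, with $c_t>0$ and $v_t=e^{(T-t)A^\dagger}v$.

If $\dot K_ta=0$ for all $t$, the constant vector $K_ta$ lies on every line $\mathbb Rv_t$, so it is zero. Cyclicity then gives $a=0$, and the rank condition holds. However, all optimal controls lie in the closed null set $\bigcup_{t\in[0,T]}\mathbb Rv_t$. Add to $L$ a small smooth nonnegative bump supported outside this set. The resulting game is not quadratic, but it has the same value function and feedback.

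**Without centering.** The centering in Definition 3 also matters. Let $n=1$, $A=0$, $f=0$ and $L(y)=g(y)=e^y-y$. Equation (3) has a solution with feedback $k_tx+r_t$, where
$$\dot k=k^2,\qquad\dot r=kr-\nu k^2,\qquad k_T=1,\quad r_T=0.$$
This is the classical exponential-utility mechanism [10, 11]. The population stays Gaussian, but the precautionary term $r$ moves its mean away from zero. Theorem 3 does not cover such affine feedbacks.

## 6 Conclusion

Gaussian equilibria do not imply quadratic preferences. In the smooth separable class with full actuation and nondegenerate noise, we identified the alternatives for centered populations when the gain is invertible and satisfies the rank condition. They are built from two families of self-similar profiles of the heat equation, on which the gain obeys a cubic equation.

An observer can detect this cubic term. For an LQG game with invertible initial gain that satisfies the rank condition, the full mean-covariance trajectory mapping forces quadratic costs within our class.

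Two questions remain open. The first is to classify affine feedbacks, which would place exponential costs and solitons in one statement. The second is whether finitely many initializations suffice in Theorem 4, as they do in [1] once the costs are known to be quadratic.

## Appendix A: Heat equations and Gaussian processes

We state the three classical results used above.

**Theorem A.1** ([18]; [19, Theorem 1.1 and the discussion following it]). *Every nonnegative classical solution of $\partial_sw=\frac12\Delta w$ on $(-\infty,0)\times\mathbb R^n$ has the form*
$$w(s,y)=\int e^{\lambda\cdot y+s|\lambda|^2/2}\,\rho(d\lambda)$$
*for a positive Borel measure $\rho$.*

The measure is locally finite because $w$ is finite. It is determined by $w(s,\cdot)$ at any one time, by uniqueness of Laplace transforms.

**Theorem A.2** (consequence of the Borell–TIS inequality [20, Theorem 2.1.1]). *Let $\eta$ be a continuous $\mathbb R^n$-valued Gaussian process on a compact interval, with $\operatorname{Cov}(\eta_t)\preceq vI$ for all $t$. Then $\mathbb E\exp\big(\frac q2\sup_t|\eta_t|^2\big)<\infty$ for every $q<1/v$.*

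The last result is backward uniqueness [21], written in reversed time. We include the standard proof by the Dirichlet quotient [22].

**Lemma A.3.** *Let $a\in C^1([0,T];\mathbb S^n_{++})$ and $w\in C^1([0,T];H^2(\mathbb R^n;\mathbb R^n))$. Suppose that $\|\partial_tw+\Delta_{a_t}w\|_{L^2}\le c\|w\|_{H^1}$ and $w(0)=0$. Then $w\equiv0$.*

*Proof.* Otherwise, there are $t_0<t_1$ such that $w(t_0)=0$ and $w\ne0$ on $(t_0,t_1]$. On this interval, using $L^2$ norms, put
$$\mathsf A=-\Delta_{a_t},\qquad h=\dot w-\mathsf Aw,\qquad\lambda=\langle\mathsf Aw,w\rangle/\|w\|^2.$$
Then $\|h\|^2\le c_1(1+\lambda)\|w\|^2$, and
$$\|w\|^2\dot\lambda=\langle\dot{\mathsf A}w,w\rangle+2\|(\mathsf A-\lambda)w\|^2+2\langle(\mathsf A-\lambda)w,h\rangle\ge-c_2(1+\lambda)\|w\|^2.$$
Thus $e^{c_2t}(1+\lambda)$ is nondecreasing, and $\lambda$ is bounded on $(t_0,t_1]$. It follows that
$$\frac{d}{dt}\log\|w\|=\lambda+\frac{\langle h,w\rangle}{\|w\|^2}$$
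is bounded there. This contradicts $w(t_0)=0$. ∎
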